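\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LIN}{\mathrm{LIN}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{On the Optimality of Linear Encoders for the Additive-Noise Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when linear encoders solve the information bottleneck for $X=Y+A$, where $A$ is independent of $Y$. A linear encoder may apply any matrix to a block of any length and add independent noise of any law. Suppose that $Y$ is nonconstant with a finite logarithmic moment and that $A$ is regular, a condition met by Gaussian, Laplace, Student and symmetric stable noise. For scalar variables, we prove that linear encoders approach the information curve at one positive rate below saturation if and only if $Y$ and $A$ are both Gaussian. In particular, for symmetric $\alpha$-stable variables with $\alpha<2$, they lose a positive amount of information per symbol at every positive rate, uniformly in the block length. For vectors, with $Y$ not confined to a hyperplane, they approach a nontrivial optimum exactly when it is attained by adding Gaussian noise to a Gaussian projection of the model. Nonnegative scalar variables with densities and finite mutual information behave differently. For them, a nontrivial linear encoder attains the optimum if and only if they form an explicit log-beta pair, and then at exactly one value of the tradeoff parameter.
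\end{abstract}

\section{Introduction}
In the information bottleneck (IB) problem~\cite{TPB}, an encoder maps an observation $X$ to a random representation $T$. It is judged by what $T$ reveals about a hidden variable $Y$ and by the rate that it spends. For a tradeoff parameter $\beta$, one minimizes
\begin{equation}\label{eq:IB}
\cL(T)=I(X;T)-\beta I(Y;T)
\end{equation}
over Markov chains $Y\to X\to T$. The same problem describes remote source coding under logarithmic loss~\cite{WW,CW}.

For jointly Gaussian variables, the minimum is attained by a linear map followed by independent Gaussian noise~\cite{CGTW}. Park, Fahs and Assaad~\cite{PFA} asked whether this structure survives when $X=Y+A$ with $Y$ and $A$ independent and symmetric $\alpha$-stable. They found the best encoder $kX+N$ with $N$ stable of the same index. They also proved that for $\alpha<2$, and $\beta$ above their critical value, it does not minimize~\eqref{eq:IB}.

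Their proof compares tail expansions and depends on $N$ being stable. It leaves open whether another noise law, or a matrix acting on many samples, could close the gap. Long blocks do matter in related problems: for a Gaussian source under squared error, filtered dithered lattice quantizers reach the rate-distortion function as their dimension grows~\cite{ZF96}. We therefore ask the general question. For which laws of $Y$ and $A$ can linear encoders solve the IB problem, when the block length, the matrix and the added noise are all free?

We answer it for two classes of models. In the first, $A$ satisfies a mild regularity condition and $Y$ is nearly arbitrary: it may be discrete or have no mean. In this class the Gaussian solution has a converse. For scalar variables, if linear encoders come arbitrarily close to the information curve at one positive rate below saturation, then $Y$ and $A$ are Gaussian (Theorem~\ref{thm:scalar}). Theorem~\ref{thm:vector} gives the corresponding characterization for vectors. In the second class, $Y$ and $A$ are nonnegative scalars with densities and $I(X;Y)<\infty$. Here there are non-Gaussian models with an exactly optimal linear encoder, and Theorem~\ref{thm:onesided} lists all of them.

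The closest earlier result is the non-optimality theorem of~\cite{PFA}, which is a special case of Corollary~\ref{cor:stable}. Similar questions have been studied for estimators~\cite{AVR,BDLP}. In particular, Barnes, Dytso, Liu and Poor~\cite{BDLP} characterize linear conditional medians by showing that a certain tempered distribution has its spectrum at the origin, and we follow the same general plan. Two new difficulties arise here. First, a nearly optimal sequence of noises need not converge to a probability law, so we construct a limit that may have infinite mass. Second, the convolution kernels depend on the unknown laws, so we need an argument that locates their common Fourier zeros without computing them. Our treatment of polynomial solutions uses characteristic functions in the manner of Laha and Lukacs~\cite{LL}. The optimality of the log-beta encoder rests on the strong data processing inequality of Kamath and Nair~\cite{KN}.

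\section{Preliminaries}
\subsection{Information Bottleneck}
Throughout, $Y$ and $A$ are independent vectors in $\R^d$, $A$ has a density $p_A$, $X=Y+A$, and $0<I(X;Y)<\infty$. Logarithms are natural, $\phi_V$ is the characteristic function of $V$, and $C$ denotes a constant that may change from line to line. We write
\[
\cL^*(\beta)=\inf_T\cL(T),\qquad \OPT(R)=\sup\{I(Y;T):I(X;T)\le R\}.
\]
The information curve $\OPT$ is concave and nondecreasing, satisfies $\OPT(R)\le R$, and tends to $I(X;Y)$. Hence it is positive for $R>0$. We say that $R$ is \emph{below saturation} if $\OPT(R)<I(X;Y)$.

The posterior law of $Y$ and its divergence from the prior are
\[
\mu_x(dy)=\frac{p_A(x-y)}{p_X(x)}P_Y(dy),\qquad \kappa(x)=D(\mu_x\|P_Y),
\]
so that $\E\kappa(X)=I(X;Y)$. The symbol $\E[\,\cdot\,|X]$ means integration against $\mu_X$, even if the unconditional mean does not exist.

\subsection{Regular Noise Laws}
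\begin{definition}\label{def:regular}
The noise $A$ is \emph{regular} if the following hold.
\begin{itemize}
\item[(A1)] The density $p_A$ is bounded, and for some $k>0$ we have $\E|A|^k<\infty$ and $p_A(a)\ge\exp\{-C(1+|a|)^k\}$ for all $a$.
\item[(A2)] For every $\omega\in\R^d$, the map $s\mapsto\phi_A(s\omega)$ is real analytic on $(0,\infty)$.
\end{itemize}
The model is \emph{regular} if $A$ is regular, $\E\log(1+|Y|)<\infty$, and $Y$ is not concentrated on an affine hyperplane.
\end{definition}

Condition (A2) holds if $\E e^{\epsilon|A|}<\infty$ for some $\epsilon>0$, and also if $A$ is a scale mixture of centered Gaussians. For power-law densities, (A1) holds with a small $k$. Thus Gaussian, Laplace, logistic, Student and scalar symmetric stable laws are regular. So are finite Gaussian mixtures, isotropic stable vectors, and vectors with independent regular coordinates. A regular model has $0<I(X;Y)=h(X)-h(A)<\infty$.

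\begin{property}\label{prop:basic}
In a regular model:
\begin{itemize}
\item[(i)] For $\omega\ne0$, the ratio $\phi_A((1+s)\omega)/\phi_A(s\omega)$ is not constant on any neighborhood of $s=0$.
\item[(ii)] If $V\in\{Y,A\}$, $v\in\R^d\setminus\{0\}$ and $v\cdot V$ is integrable, then $\E[v\cdot V|X]$ is not constant.
\end{itemize}
\end{property}
\begin{proof}
If (i) fails, then $\phi_A((1+s)\omega)=\phi_A(\omega)\phi_A(s\omega)$ near $0$, and hence on $(-1,0)$ by (A2). Letting $s\to-1$ gives $|\phi_A(\omega)|=1$, which is impossible for a law with a density.

For (ii), suppose that $\E[v\cdot V|X]=c$. Multiplying by $e^{isv\cdot X}$ and averaging gives $\frac{d}{ds}\phi_V(sv)=ic\,\phi_V(sv)$ for small $s$. So $v\cdot V=c$ almost surely, a contradiction.
\end{proof}

Condition (A2) is used only through Property~\ref{prop:basic}(i).

\subsection{Spectra}
With $k$ as in (A1), let $\mathcal M$ be the space of functions $f$ such that
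\[
\int_{t+[0,1]^d}|f|\le C(1+|t|)^k\qquad\text{for all }t.
\]
It is preserved by convolution with any measure that has a finite $k$th absolute moment. The \emph{spectrum} $\mathrm{sp}(f)$ is the support of the Fourier transform of the tempered distribution $f$. It is symmetric when $f$ is real. If $\mathrm{sp}(f)\subset\{\omega\}$, then $f$ is $e^{i\omega\cdot t}$ times a polynomial.

\begin{property}\label{prop:wiener}
Let $f\in\mathcal M$, and let $\sigma$ be a finite signed measure with a finite $k$th absolute moment. If $\sigma*f=0$, then $\hat\sigma$ vanishes on $\mathrm{sp}(f)$.
\end{property}
\begin{proof}
We use Wiener's lemma for Beurling algebras~\cite{RS}: if $\hat\sigma(\omega)\neq0$, there is $u\in L^1((1+|t|)^kdt)$ with $\hat u\hat\sigma=1$ on a neighborhood of $\omega$. For every Schwartz function $\eta$ with $\hat\eta$ supported there, $\eta*f=\eta*u*\sigma*f=0$. Hence $\omega\notin\mathrm{sp}(f)$.
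\end{proof}

\section{Main Results}
\subsection{Linear Encoders}
Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$.

\begin{definition}
A \emph{linear encoder} of block length $n$ is
\[
T=K_1X_1+\dots+K_nX_n+N,
\]
where the $K_i$ are $m\times d$ matrices, $m$ is arbitrary, and $N\in\R^m$ is any random vector independent of $(X^n,Y^n)$. Its \emph{rate} is $\frac1nI(X^n;T)$, its \emph{relevance} is $\frac1nI(Y^n;T)$, and its \emph{objective} is its rate minus $\beta$ times its relevance.
\end{definition}

The coordinates of $N$ may be dependent. The class includes every subtractively dithered lattice quantizer with a linear prefilter, for which the rate is the entropy per symbol of the index given the dither~\cite{ZF92}.

Let $\LIN(R)$ be the supremum of the relevance over linear encoders of all block lengths with rate at most $R$. Let $\cL_{\rm lin}(\beta)$ be the infimum of the objective over all linear encoders. Lemma~\ref{lem:single} in Appendix~\ref{app:limits} shows that $\LIN\le\OPT$ and $\cL_{\rm lin}\ge\cL^*$.

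\subsection{Regular Models}
\begin{theorem}[Converse to the scalar Gaussian solution]\label{thm:scalar}
Consider a regular model with $d=1$, and let $R>0$ be below saturation. Then $\LIN(R)=\OPT(R)$ if and only if $Y$ and $A$ are both Gaussian.
\end{theorem}

Since $\LIN$ is a supremum, the gap in the non-Gaussian case is uniform over block lengths, matrices and noise laws. For smooth noise, the condition on $R$ is automatic.

\begin{corollary}\label{cor:stable}
Consider a regular model with $d=1$ in which $p_A$ has a bounded continuous derivative. Unless $Y$ and $A$ are both Gaussian, $\LIN(R)<\OPT(R)$ for every $R>0$. This applies to the symmetric $\alpha$-stable model of~\cite{PFA} for all $0<\alpha<2$. It also applies to every nonconstant, non-Gaussian signal with a finite logarithmic moment in Gaussian noise.
\end{corollary}

A vector model can have a Gaussian part that is the only part worth encoding at a given $\beta$. The next theorem says that this is the only way for linear encoders to succeed.

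\begin{theorem}[Vector models]\label{thm:vector}
Consider a regular model in any dimension, and let $\cL^*(\beta)<0$. Then $\cL_{\rm lin}(\beta)=\cL^*(\beta)$ if and only if there is a nonzero matrix $K$ such that $KY$ and $KA$ are Gaussian and $T=KX+Z$, with $Z$ an independent standard Gaussian vector, attains $\cL^*(\beta)$.
\end{theorem}

\subsection{Nonnegative Models}
Some restriction on the noise is needed in Theorem~\ref{thm:scalar}. For variables that are bounded below, which we shift so that their supports begin at $0$, a second family appears.

\begin{theorem}[Log-beta characterization]\label{thm:onesided}
Let $d=1$ and $\beta>1$. Suppose that $Y$ and $A$ have densities, that both have essential infimum $0$, and that $I(X;Y)<\infty$. Some linear encoder of positive relevance has objective exactly $\cL^*(\beta)$ if and only if there are $\sigma>0$ and $0<a<b<c$ with
\begin{equation}\label{eq:logbeta}
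e^{-Y/\sigma}\sim\mathrm{Beta}(a,b-a),\qquad e^{-A/\sigma}\sim\mathrm{Beta}(b,c-b),\qquad \beta=\frac{c-a}{b-a}.
\end{equation}
In that case, $T=X+N$ is optimal exactly when $e^{-N/\sigma}$ is a positive multiple of a gamma variable of shape $c$.
\end{theorem}

For example, let $Y$ and $A$ be exponential. If $\E A<\E Y$, then~\eqref{eq:logbeta} holds with $b=a+1$ and $c=a+2$. Adding log-gamma noise is then optimal at $\beta=2$, and no nontrivial linear encoder is optimal at any other $\beta>1$. If $\E A\ge\E Y$, none is optimal at any $\beta>1$. The latter conclusion also holds for all bounded $Y$ and $A$ covered by the theorem.

\begin{remark}
The optimal noises in Theorems~\ref{thm:scalar} and~\ref{thm:onesided} are Gaussian and log-gamma. These are also the laws that appear in Ferguson's classification of location families that are one-parameter exponential families~\cite{Fer}. We do not use that result.
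\end{remark}

\section{Non-Optimality of Linear Encoders in Regular Models}
Theorems~\ref{thm:scalar} and~\ref{thm:vector} reduce to a statement about sequences of single-letter encoders.

\begin{proposition}\label{prop:main}
Consider a regular model and $\beta\ge1$. Suppose that there are noises $N_j\in\R^d$, independent of $(X,Y)$, with
\begin{equation}\label{eq:sequence}
\cL(X+N_j)\to\cL^*(\beta),\qquad \inf_jI(Y;X+N_j)>0.
\end{equation}
Then there is a nonzero matrix $K$ such that $KY$ and $KA$ are Gaussian and $KX+Z$ attains $\cL^*(\beta)$.
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:scalar} and~\ref{thm:vector}]
The ``if'' parts follow from~\cite{CGTW} and from $\cL_{\rm lin}\ge\cL^*$, respectively.

In Theorem~\ref{thm:scalar}, $R$ is below saturation, so $\OPT$ has a supporting line at $R$ with slope $1/\beta\in(0,1]$. For this $\beta$ we have $\cL^*(\beta)=R-\beta\,\OPT(R)$. In either theorem, equality therefore gives linear encoders whose objectives tend to $\cL^*(\beta)$ and whose relevances exceed some $\epsilon>0$.

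Lemma~\ref{lem:single} assigns to each of them a probability measure on the closure of the set of pairs $(r,\iota)=(I(X;X+N),I(Y;X+N))$. On this closure, $r-\beta\iota-\cL^*(\beta)\ge0$ and $\iota\le I(X;Y)$. The mean of $r-\beta\iota-\cL^*(\beta)$ tends to zero, while the event $\{\iota\ge\epsilon/2\}$ has probability at least $\epsilon/(2I(X;Y))$. So we can choose $N_j$ satisfying~\eqref{eq:sequence}, and Proposition~\ref{prop:main} applies. For $d=1$, it says that $Y$ and $A$ are Gaussian.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
We show that every $R$ is below saturation. Choose a bounded $u$ such that $f(x)=\E[u(Y)|X=x]$ is not constant. This $f$ is continuously differentiable and $p_X>0$, so $f(X)$ is not discrete and $I(f(X);f(X))=\infty$.

If $\OPT(R)=I(X;Y)$, there are encoders $T_j$ of rate at most $R$ with $I(X;Y|T_j)\to0$. By Pinsker's inequality, $\E[u(Y)|T_j]\to f(X)$ in $L^1$. Lower semicontinuity of mutual information then gives $I(f(X);f(X))\le R$, a contradiction.
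\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $w(t)=(1+|t|)^{-d-1}$. Lemma~\ref{lem:limit} in Appendix~\ref{app:limits} provides real functions $\ell_N,\ell_M,\ell_T\in\mathcal M$ and $g$ with the following properties.
\begin{itemize}
\item[(L1)] $e^{\ell_M}=e^{\ell_N}*p_A$, $\ e^{\ell_T}=e^{\ell_N}*p_X$, and $\int(e^{\ell_N}+e^{\ell_M})w<\infty$.
\item[(L2)] $\ell_N$ is not constant.
\item[(L3)] $\E g(X)\ge-\cL^*(\beta)$.
\item[(L4)] For almost every $x$, the following holds almost everywhere:
\begin{equation}\label{eq:stat}
\beta\,\mu_x*\ell_M=\delta_x*\ell_N+(\beta-1)\ell_T+g(x).
\end{equation}
\end{itemize}
These functions play the role of the log-densities of $N$, $M=A+N$ and $T=X+N$, although their exponentials need not be integrable. Call $x$ \emph{good} if~\eqref{eq:stat} holds and $\mu_x$ has a finite $k$th moment. Almost every $x$ is good, because $|Y|\le|X|+|A|$.

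\emph{Step 1: The spectrum of $\ell_M$ is discrete.}
Let $\Omega=\{\omega:|\phi_Y(\omega)|=1\}$, the set of $\omega$ for which $e^{i\omega\cdot Y}$ is almost surely constant. This is a closed subgroup of $\R^d$. It contains no line, since $Y$ is not confined to a hyperplane, so it is discrete.

Fix a good $x_0$, and put $\mu_x'=\mu_x-\mu_{x_0}$ and $\delta_x'=\delta_x-\delta_{x_0}$. Subtracting two copies of~\eqref{eq:stat} removes $\ell_T$:
\begin{equation}\label{eq:diff}
\beta\,\mu'_x*\ell_M=\delta'_x*\ell_N+g(x)-g(x_0).
\end{equation}
A second difference removes $\ell_N$ and $g$. For all good $x$ and $x_1$,
\begin{equation}\label{eq:annih}
(\delta'_{x_1}*\mu'_{x}-\delta'_{x}*\mu'_{x_1})*\ell_M=0.
\end{equation}
Let $\omega\in\mathrm{sp}(\ell_M)\setminus\{0\}$, and fix a good $x_1$ with $e^{i\omega\cdot x_1}\ne e^{i\omega\cdot x_0}$. Property~\ref{prop:wiener} and~\eqref{eq:annih} give constants $c_1,c_2$ such that
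\begin{equation}\label{eq:freq}
\E[e^{i\omega\cdot Y}|X]=c_1e^{i\omega\cdot X}+c_2.
\end{equation}
By Lemma~\ref{lem:freq} in Appendix~\ref{app:regression}, this forces $\omega\in\Omega$. Hence $\mathrm{sp}(\ell_M)\subset\Omega$.

\emph{Step 2: $\ell_N$ is a polynomial.}
Fix $\omega\ne0$. Take a Schwartz function $\eta$ with $\hat\eta(\omega)\ne0$ and with $\hat\eta$ supported in a ball that contains no point of $\Omega\setminus\{\omega\}$. Then $\ell_M*\eta=e^{i\omega\cdot t}P(t)$ for a polynomial $P$ of degree at most $k$, and $P=0$ if $\omega\notin\Omega$. We claim that $P$ is constant.

Suppose not. Then $\omega\in\Omega$ and $k\ge1$. Apply the operators $\partial_l-i\omega_l$ to $\ell_M*\eta$ until the polynomial factor has degree one. This shows that the measure in~\eqref{eq:annih} annihilates $e^{i\omega\cdot t}(v\cdot t+v_0)$ for some $v\in\mathbb C^d\setminus\{0\}$. Write $r(x)=\E[v\cdot Y|X=x]$. Convolving this function with $\mu_x'$ gives
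\[
-\overline{\phi_Y(\omega)}\,e^{i\omega\cdot t}\,(r(x)-r(x_0)).
\]
As in Step 1, it follows that $r(x)=c_1e^{-i\omega\cdot x}+c_2$ for some constants. So $v\cdot X=r(X)+\E[v\cdot A|X]$ is integrable, and so is $v\cdot Y$.

Since $\omega\in\Omega$, the variable $e^{i\omega\cdot X}$ is a function of $A$ and is independent of $Y$. Therefore
\[
0=\E[r(X)e^{i\omega\cdot X}]-\E[r(X)]\,\phi_X(\omega)=c_1(1-|\phi_X(\omega)|^2).
\]
Thus $c_1=0$ and $r$ is constant. This contradicts Property~\ref{prop:basic}(ii), applied to the real or imaginary part of $v$, and proves the claim.

It follows that $\mu_x'*\ell_M*\eta=0$. As $\hat\eta(0)=0$, equation~\eqref{eq:diff} gives $\delta_x'*\ell_N*\eta=0$ for almost every $x$. So $\ell_N*\eta$ is constant, and it is zero because its spectrum avoids the origin. Hence $\omega\notin\mathrm{sp}(\ell_N)$. Since $\omega\neq0$ was arbitrary, $\ell_N$ is a polynomial.

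\emph{Step 3: The degree is two.}
Now take a Schwartz probability density $\eta$ such that $\hat\eta$ is supported in a ball meeting $\Omega$ only at $0$. Put
\[
H=\beta\,\ell_M*\eta,\qquad F=\ell_N*\eta,\qquad G=(\beta-1)\,\ell_T*\eta.
\]
By~\eqref{eq:stat}, almost surely and for all $t$,
\begin{equation}\label{eq:poly}
\E[H(t-Y)|X]=F(t-X)+G(t)+g(X).
\end{equation}
The functions $H$ and $F$ are polynomials, and so $G$ is one too. By Jensen's inequality and (L1), $H$ and $F$ are at most $C\log(2+|t|)$, so neither has odd degree. The polynomial $F$ has the same leading part as $\ell_N$, so (L2) gives $\deg F\ge2$.

Subtracting~\eqref{eq:poly} at two suitable values of $X$ shows that $\deg F\le\deg H$. Hence $\deg G\le\deg H$ as well, and $\deg H\le k$. If $\deg H\ge4$, then $\E|A|^4<\infty$, and differentiating~\eqref{eq:poly} in $t$ gives an identity of the same form in which $H$ has degree exactly three. Lemma~\ref{lem:cubic} in Appendix~\ref{app:regression} rules this out.

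Thus $H$, $F$ and $\ell_N$ have degree two. The upper bound on $F$ now yields
\[
\ell_N(t)=\mathrm{const}-\tfrac12|K(t-t_0)|^2
\]
for some $t_0$ and some nonzero $K$ of full row rank. By (L1), the functions $e^{\ell_N},e^{\ell_M},e^{\ell_T}$ are a common constant times the densities of $Z$, $KA+Z$ and $KX+Z$, evaluated at $K(t-t_0)$.

\emph{Step 4: The projected model is Gaussian.}
Since $H$ depends only on $Kt$, its quadratic part is $-\frac12(Kt)^{\top}Q\,Kt$ for a symmetric matrix $Q$. The terms of~\eqref{eq:poly} that are linear in $t$ give $Q\,\E[KY|X]=KX+\mathrm{const}$. Hence $(Q-I)KX=Q\,\E[KA|X]+\mathrm{const}$. So $(Q-I)KY$ is integrable, and
\begin{equation}\label{eq:linreg}
\E[KA|X]=\E[(Q-I)KY|X]+\mathrm{const}.
\end{equation}
If $\beta=1$, then $G=0$ and $Q=I$, and~\eqref{eq:linreg} contradicts Property~\ref{prop:basic}(ii). So $\beta>1$.

Suppose that $\mathrm{sp}(\ell_M)$ contains some $\omega\ne0$. Then $\omega\in\Omega$. Also $\omega$ lies in the row space of $K$, because $\ell_M$ depends only on $Kt$. By~\eqref{eq:linreg}, $\E[\omega\cdot A|X]=\E[u(Y)|X]$ for an affine $u$ with $u(Y)$ integrable. Multiply by $e^{is\omega\cdot X}$ and average. With $f(s)=\phi_A(s\omega)$, we get
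\[
f'(s)\,\phi_Y(s\omega)=i\,f(s)\,\E[u(Y)e^{is\omega\cdot Y}].
\]
Replacing $s$ by $1+s$ multiplies both factors involving $Y$ by the same unimodular constant. So $f(s)$ and $f(1+s)$ solve the same first-order linear equation near $s=0$, and their ratio is constant. This contradicts Property~\ref{prop:basic}(i).

Therefore $\ell_M$ is a polynomial, and it has the same degree as $H$, namely two. By~\eqref{eq:stat}, $\ell_T$ is a polynomial of degree at most two. So $KA+Z$ and $KX+Z$ are Gaussian. Dividing characteristic functions shows that $KA$ and $KY$ are Gaussian.

Finally, let $T=KX+Z$. The common constant cancels in~\eqref{eq:stat}, which becomes
\[
\log p_Z(t-Kx)-\beta\,\E[\log p_{KA+Z}(t-KY)|X=x]+(\beta-1)\log p_T(t)=-g(x).
\]
Averaging over $(X,T)$ and using (L3) gives $\cL(T)=-\E g(X)\le\cL^*(\beta)$.
\end{proof}

\section{The Log-Beta Bottleneck}
We now prove Theorem~\ref{thm:onesided}. Let $(\gamma_u)_{u\ge0}$ be a gamma process, so that $\gamma_u$ has shape $u$ and unit scale.

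\begin{proof}[Proof of sufficiency]
By scaling, take $\sigma=1$. Shifting $N$ has no effect, so we may realize the three independent variables as
\[
Y=\log(\gamma_b/\gamma_a),\qquad A=\log(\gamma_c/\gamma_b),\qquad N=-\log\gamma_c.
\]
Then $T=X+N=-\log\gamma_a$. Make the invertible changes of variable
\begin{equation}\label{eq:change}
X'=\log(e^X-1)=T+\log(\gamma_c-\gamma_a),\qquad Y'=\log(e^Y-1)=X'+\log W.
\end{equation}
Here $W=(\gamma_b-\gamma_a)/(\gamma_c-\gamma_a)$ is independent of $(X',T)$. Put $r=c-a$ and $s=b-a$, so that $\beta=r/s$ and $\E W=1/\beta$.

We claim that every $V$ independent of $W$, with $\E|V|<\infty$ and finite entropy, satisfies
\begin{equation}\label{eq:entropy}
\beta h(V+\log W)-h(V)\ge\beta h(\log\gamma_s)-h(\log\gamma_r).
\end{equation}
First let $V$ be bounded. The inequality of Kamath and Nair~\cite{KN} takes the form
\begin{equation}\label{eq:KN}
D(P_{V+\log W}\|P_{\log\gamma_s})\le\frac sr\,D(P_V\|P_{\log\gamma_r}).
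\end{equation}
We include a short argument that also covers irrational $s/r$. Reweight the path $(\gamma_u)_{u\le r}$ by a function of $\gamma_r$ so that $\log\gamma_r$ acquires the law of $V$. Then $\log\gamma_s$ acquires the law of $V+\log W$. Let $D_u$ be the divergence of the new path law from the old one up to time $u$, so that $D_r=D(P_V\|P_{\log\gamma_r})$. The increments over $n$ equal intervals are independent and identically distributed under the old law, and exchangeable under the new one. By the chain rule and convexity of divergence, $m\mapsto D_{mr/n}$ is convex, so $D_{mr/n}\le\frac mnD_r$. Since $D_u$ is nondecreasing, $D_s\le\frac srD_r$. Data processing gives~\eqref{eq:KN}.

The density of $\log\gamma_u$ is $e^{uv-e^v}/\Gamma(u)$. When~\eqref{eq:KN} is expanded, the terms in $\E V$ and $\E e^V$ cancel. What remains is~\eqref{eq:entropy}; the constant is identified by noting that both divergences vanish for $V=\log\gamma_r$.

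For general $V$, condition on $|V|\le L$ and let $L\to\infty$. The entropy of the conditioned variable tends to $h(V)$. The entropy of its sum with $\log W$ has limit superior at most $h(V+\log W)$, by~\eqref{eq:usc} in Appendix~\ref{app:limits}. This proves the claim.

For any encoder $U$ of finite rate, $W$ is independent of $(X',U)$, and
\[
\cL(U)=h(X')-\beta h(Y')+\bigl[\beta h(X'+\log W|U)-h(X'|U)\bigr].
\]
Apply~\eqref{eq:entropy} to the conditional laws of $X'$ given $U$. By~\eqref{eq:change}, equality holds for $U=T$. So $T$ is optimal.
\end{proof}

\begin{proof}[Proof of necessity]
By the last assertion of Lemma~\ref{lem:single}, some encoder $T=X+N$ is optimal. Fix any such encoder, and put $M=A+N$. By Lemma~\ref{lem:approx}, for $P_X$-almost every $x$ and almost every $t$,
\begin{equation}\label{eq:exact}
p_N(t-x)=e^{\Xi(x,t)-g(x)}\le e^{\beta\kappa(x)-g(x)}p_T(t),
\end{equation}
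where $\Xi$ is defined in~\eqref{eq:Xi} and $g(x)$ and $\kappa(x)$ are finite. Such points $x>0$ accumulate at $0$, and each $\mu_x$ has a density on $[0,x]$. All limits $x\to0$ below are taken along these points.

\emph{Step 1: Continuity.}
Fix one such $x$, so that $p_N(\cdot-x)\le C\,p_N*p_X$. Split $p_X$ into a bounded part and a part of integral at most $1/(2C)$. This gives $p_N\le C'+p_N*q$ with $q\ge0$ and $\int q\le\frac12$. Iterating shows that $p_N\le2C'$ almost everywhere. Hence $p_M$ and $p_T$ are continuous.

Let $J$ be a connected component of $\{p_M>0\}$. Then $p_T>0$ on $J$, because $Y$ has mass near $0$. Write $\ell_N,\ell_M,\ell_T$ for the log-densities. By~\eqref{eq:exact}, $\ell_N$ has a continuous version on $J$, and~\eqref{eq:stat} holds at $t$ whenever $[t-x,t]\subset J$. Letting $x\to0$ gives
\begin{equation}\label{eq:zero}
\beta\ell_M=\ell_N+(\beta-1)\ell_T+\mathrm{const}\qquad\text{on }J.
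\end{equation}

\emph{Step 2: A differential equation.}
Equations~\eqref{eq:stat} and~\eqref{eq:zero} are linear and translation invariant. We may therefore mollify the three functions and work on compact subintervals of $J$. The constants found below depend only on the laws $\mu_x$, so the conclusions hold for the original functions in the sense of distributions.

Subtract~\eqref{eq:stat} from~\eqref{eq:zero} and differentiate in $t$. With $S_x(u)=\mu_x((u,x])$, we obtain
\begin{equation}\label{eq:second}
\int_0^x\bigl[\ell_N''(t-u)-\beta S_x(u)\ell_M''(t-u)\bigr]du=0.
\end{equation}
Let $\lambda_x=x^{-1}\int_0^xS_x=\E[Y|X=x]/x$, and pass to a sequence $x\to0$ along which $\lambda_x\to\lambda$. Dividing~\eqref{eq:second} by $x$ and taking the limit gives
\begin{equation}\label{eq:prop}
\ell_N''=\beta\lambda\,\ell_M''.
\end{equation}
The function $q_x(u)=\int_0^u(S_x-\lambda_x)$ is concave and vanishes at $0$ and $x$, so it is nonnegative. It is not identically zero, because $\mu_x$ has a density. Inserting~\eqref{eq:prop} into~\eqref{eq:second} and integrating by parts yields
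\[
\int_0^x\ell_M'''(t-u)\,q_x(u)\,du=(\lambda-\lambda_x)\int_0^x\ell_M''(t-u)\,du.
\]
Divide by the length of the nonzero vector $(\int q_x,(\lambda-\lambda_x)x)$, and let $x\to0$ along a further subsequence. We get $c_0\ell_M'''=c_1\ell_M''$ on $J$, with $(c_0,c_1)\ne(0,0)$.

\emph{Step 3: Identification.}
On $J$, the function $\ell_M$ is thus either a polynomial of degree at most two, or an affine function plus a nonzero multiple of $e^{-t/\sigma}$ for some $\sigma\ne0$. In both cases it has a finite limit at any finite endpoint of $J$, where $p_M$ would have to vanish. So $J=\R$. By~\eqref{eq:zero} and~\eqref{eq:prop}, $\ell_N''$ and $\ell_T''$ are multiples of $\ell_M''$.

In the polynomial case, $N$ and $M$ are Gaussian. Then $A$ is Gaussian, which is impossible. In the other case, integrability of the three densities shows that $e^{-T/\sigma}$, $e^{-M/\sigma}$ and $e^{-N/\sigma}$ are positive multiples of gamma variables. Call their shapes $a$, $b$ and $c$. Then, for some real $\theta$,
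\[
\E e^{-isA/\sigma}=e^{i\theta s}\,\frac{\Gamma(b+is)\,\Gamma(c)}{\Gamma(b)\,\Gamma(c+is)}.
\]
The modulus of the right side is of order $|s|^{b-c}$, and it tends to zero because $A$ has a density. So $b<c$, and $e^{-A/\sigma}$ is $e^\theta$ times a $\mathrm{Beta}(b,c-b)$ variable. Since $A$ has essential infimum $0$, we have $\sigma>0$ and $\theta=0$. The same argument applied to $T=Y+M$ gives $a<b$ and $e^{-Y/\sigma}\sim\mathrm{Beta}(a,b-a)$.

The three multiples therefore coincide, so $\ell_N''=\ell_M''$ and $\beta\lambda=1$. By~\eqref{eq:change}, $\mu_x$ is the law of $\sigma\log(1+W(e^{x/\sigma}-1))$. Hence $\lambda=\E W=(b-a)/(c-a)$, which completes the proof of~\eqref{eq:logbeta}.
\end{proof}

\section{Conclusion}
Among regular additive models, the linear form of the Gaussian IB solution characterizes the Gaussian law. Neither a better noise law nor a longer block removes the loss found in~\cite{PFA} for stable variables. Among nonnegative scalar variables with densities and finite mutual information, exact linear solutions occur only for log-beta pairs, each at a single tradeoff.

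Our gap comes from a compactness argument, so we obtain no numerical estimate of it. Theorem~\ref{thm:onesided} concerns exact attainment and does not assert a uniform gap. Models outside both classes, such as a Gaussian signal in uniform noise, remain open.

\appendices
\section{Limits of Nearly Optimal Encoders}\label{app:limits}
Let $q$ be a standard multivariate Cauchy density. We have $h(V)=-D(P_V\|q)-\E\log q(V)$, and divergence is weakly lower semicontinuous. Hence
\begin{equation}\label{eq:usc}
\limsup_jh(V_j)\le h(V)
\end{equation}
whenever $V_j\to V$ in law and $\E\log(1+|V_j|^2)\to\E\log(1+|V|^2)<\infty$.

\begin{lemma}[Reduction to one letter]\label{lem:single}
Let $\mathcal S$ be the set of finite pairs $(I(X;X+N),I(Y;X+N))$, where $N\in\R^d$ is independent of $(X,Y)$. Suppose that $\E\log(1+|X|)<\infty$. For every linear encoder with finite rate $R$ and relevance $\iota$, there is a probability measure on the closure of $\mathcal S$ with mean $(R',\iota)$, where $R'\le R$. If $d=1$, the measure can be taken on $\mathcal S\cup\{(0,0)\}$, and no moment condition is needed.
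\end{lemma}
\begin{proof}
Put $U_i=(T,Y^{i-1})$. The usual single-letterization~\cite{WW} gives
\[
I(Y^n;T)=\sum_iI(Y_i;U_i),\qquad I(X^n;T)=\sum_iI(X_i;T,X^{i-1},Y^{i-1})\ge\sum_iI(X_i;U_i).
\]
Now $U_i=(K_iX_i,0)+(T-K_iX_i,Y^{i-1})$, and the second summand is independent of $(X_i,Y_i)$. So each $U_i$ is itself a linear encoder of block length one.

After an invertible linear map of its output, such an encoder is $(K'X+N',N'')$, where $K'$ has full row rank, possibly zero. Conditioning on $N''$ writes its rate and relevance as the average of those of encoders $K'X+N'$. If $K'$ has rank $d$, these pairs lie in $\mathcal S$. If it has rank zero, they equal $(0,0)$. This settles $d=1$.

If the rank is less than $d$, complete $K'$ to an invertible matrix with rows $K''$, and append $K''X+LZ$ to the output, with $Z$ standard Gaussian. The new pair lies in $\mathcal S$. Each of its coordinates has increased by at most $h(K''X/L+Z)-h(Z)$, which tends to zero as $L\to\infty$ by~\eqref{eq:usc}.
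\end{proof}

The next lemma is a quantitative form of the self-consistent equation of~\cite{TPB}. It is proved by taking one step of their iteration, and it does not need regularity.

Let $T=X+N$ have finite rate. Then $N$ has a density, since $T$ has one and $P_{T|X}\ll P_T$. Let $p_M=p_N*p_A$, and define
\begin{equation}\label{eq:Xi}
\Xi(x,t)=\beta\,(\mu_x*\log p_M)(t)-(\beta-1)\log p_T(t),\qquad g(x)=\log\int e^{\Xi(x,t)}dt,
\end{equation}
with $\Xi=-\infty$ where $p_T=0$.

\begin{lemma}[Approximate stationarity]\label{lem:approx}
Let $\epsilon=\cL(T)-\cL^*(\beta)$. Then $e^{\Xi(x,t)}\le e^{\beta\kappa(x)}p_T(t)$ and $g\le\beta\kappa$. Moreover, $g(X)$ is integrable, $\E g(X)\ge-\cL(T)$, and
\[
\E\int\bigl|p_N(t-X)-e^{\Xi(X,t)-g(X)}\bigr|\,dt\le\sqrt{2\epsilon}.
\]
\end{lemma}
\begin{proof}
Since $p_T=p_M*P_Y$, the Donsker--Varadhan inequality gives $\mu_x*\log p_M\le\kappa(x)+\log p_T$. This proves the first two bounds.

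We have $\E[\Xi(X,T)-\log p_T(T)]=\beta I(Y;T)$, which is finite. So $g(X)>-\infty$ almost surely, and $\tilde p(t|x)=e^{\Xi(x,t)-g(x)}$ defines an encoder $\tilde T$. Also
\begin{equation}\label{eq:BA}
\cL(T)=\E[\log p_N(T-X)-\Xi(X,T)]=\E D\bigl(p_N(\cdot-X)\,\|\,\tilde p(\cdot|X)\bigr)-\E g(X).
\end{equation}
Both terms on the right are finite, because the divergence is nonnegative and $g\le\beta\kappa$. In particular, $\E g(X)\ge-\cL(T)$. For the new encoder,
\[
I(X;\tilde T)\le\E\log\frac{\tilde p(\tilde T|X)}{p_T(\tilde T)}
=\beta\,\E\log\frac{p_M(\tilde T-Y)}{p_T(\tilde T)}-\E g(X)\le\beta I(Y;\tilde T)-\E g(X),
\]
where the last step is again the Donsker--Varadhan inequality. Hence $\cL^*(\beta)\le-\E g(X)$, and the expected divergence in~\eqref{eq:BA} is at most $\epsilon$. Pinsker's inequality finishes the proof.
\end{proof}

\begin{lemma}[Limiting noise]\label{lem:limit}
Under the assumptions of Proposition~\ref{prop:main}, there are real functions $\ell_N,\ell_M,\ell_T\in\mathcal M$ and $g$ that satisfy \textnormal{(L1)--(L4)}.
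\end{lemma}
\begin{proof}
Write $T_j=X+N_j$. Let $f_j$ be the density of $N_j$, and put $\ell_{M,j}=\log(f_j*p_A)$ and $\ell_{T,j}=\log(f_j*p_X)$. Let $\Xi_j$, $g_j$ and $\epsilon_j\to0$ be as in Lemma~\ref{lem:approx}, and set
\[
\Delta_j(t)=\E\bigl|f_j(t-X)-e^{\Xi_j(X,t)-g_j(X)}\bigr|.
\]
The laws of the $N_j$ may spread out. We will view each one from a typical point and normalize its mass near that point.

\emph{Step 1: Dependence in total variation.}
Let
\[
\tau_j(n)=\E\bigl(1-e^{\ell_{T,j}(n+X)-\ell_{M,j}(n+A)}\bigr)_+\in[0,1].
\]
Then $\E\tau_j(N_j)$ is the total variation distance between $P_{YT_j}$ and $P_Y\otimes P_{T_j}$. Let $\rho_j$ be the likelihood ratio of these two laws, and let $\rho=dP_{YX}/d(P_Y\otimes P_X)$. Under $P_Y\otimes P_{XT_j}$, $\rho_j$ is a conditional expectation of $\rho$. Since $I(X;Y)<\infty$, Jensen's inequality shows that the variables $\rho_j\log\rho_j$ are uniformly integrable. If the distance tended to zero along a subsequence, so would $I(Y;T_j)$. By~\eqref{eq:sequence}, there is therefore $\tau>0$ with $\E\tau_j(N_j)\ge2\tau$ for all $j$. Hence
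\begin{equation}\label{eq:tau}
P(\tau_j(N_j)\ge\tau)\ge\tau.
\end{equation}

\emph{Step 2: Recentering.}
Put $m_j(n)=P(N_j\in n+[-1,1]^d)$. Every integrable $u\ge0$ satisfies
\begin{equation}\label{eq:transport}
\E\Bigl[\frac1{m_j(N_j)}\int u(N_j+t)\,w(t)\,dt\Bigr]\le C\sum_{z\in\mathbb Z^d}\int u(t)\,w(t-z)\,dt\le C\int u.
\end{equation}
Indeed, for $n\in z+[0,1)^d$ we have $m_j(n)\ge P(N_j\in z+[0,1)^d)$ and $w(t-n)\le Cw(t-z)$.

Let $\zeta(a)=\log(e+|a|)$ and $\epsilon_j'=\sqrt{2\epsilon_j}+1/j$. Apply~\eqref{eq:transport} to
\[
u_j=f_j+f_j*(\zeta p_A)+f_j*(\zeta p_X)+\Delta_j/\epsilon_j',
\]
whose integrals are bounded. By Markov's inequality and~\eqref{eq:tau}, there is a point $n_j$ with
\[
m_j(n_j)>0,\qquad \tau_j(n_j)\ge\tau,\qquad \int u_j(n_j+t)\,w(t)\,dt\le C\,m_j(n_j).
\]
Replace $f_j$ by $f_j(n_j+\cdot)/m_j(n_j)$, and leave $g_j$ unchanged. The functions $e^{\ell_{M,j}}$, $e^{\ell_{T,j}}$, $e^{\Xi_j(x,\cdot)}$, $\Delta_j$ and $u_j$ are all shifted and rescaled in the same way, because $\beta-(\beta-1)=1$. After this replacement,
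\begin{equation}\label{eq:normalized}
\int_{[-1,1]^d}f_j=1,\qquad \int u_jw\le C,\qquad \E\bigl(1-e^{\ell_{T,j}(X)-\ell_{M,j}(A)}\bigr)_+\ge\tau.
\end{equation}

\emph{Step 3: Convergence of the smoothed densities.}
Along a subsequence, $f_j(t)dt$ converges vaguely to a measure $\nu\ne0$ with $\int w\,d\nu<\infty$. For continuous $p$ of compact support, $f_j*p\to\nu*p$ in $L^1_{\rm loc}$. By approximation, the same holds for integrable $p$ of compact support.

For $p\in\{p_A,p_X\}$, the part of $p$ outside the ball of radius $L$ contributes at most $C/\log(e+L)$ to $\int(f_j*p)w$, by~\eqref{eq:normalized}. This bound passes to $\nu$, by first restricting to bounded annuli. So
\[
e^{\ell_{M,j}}\to e^{\ell_M}:=\nu*p_A,\qquad e^{\ell_{T,j}}\to e^{\ell_T}:=\nu*p_X\qquad\text{in }L^1_{\rm loc},
\]
and $\int e^{\ell_M}w<\infty$.

By (A1) and the first part of~\eqref{eq:normalized}, $\ell_{M,j}(t)\ge-C(1+|t|)^k$. The same bound holds for $\ell_{T,j}$, because $e^{\ell_{T,j}}=e^{\ell_{M,j}}*P_Y$. By Jensen's inequality and the second part of~\eqref{eq:normalized}, the positive parts of both functions have integral at most $C\log(2+|t|)$ over $t+[0,1]^d$. Thus both sequences satisfy the bound defining $\mathcal M$ with one constant. The lower bounds also give $\ell_{M,j}\to\ell_M$ and $\ell_{T,j}\to\ell_T$ in $L^1_{\rm loc}$. In particular, $\ell_M,\ell_T\in\mathcal M$.

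\emph{Step 4: The limiting equation.}
For almost every $x$, $\kappa(x)$ is finite and $\mu_x$ has a finite $k$th moment. For such $x$, dominated convergence gives
\[
\Xi_j(x,\cdot)\to\Xi(x,\cdot):=\beta\,\mu_x*\ell_M-(\beta-1)\ell_T\qquad\text{in }L^1_{\rm loc}.
\]
The bound $e^{\Xi_j}\le e^{\beta\kappa(x)}e^{\ell_{T,j}}$ gives local uniform integrability. So the exponentials also converge in $L^1_{\rm loc}$.

Next, $\int\Delta_jw\le C\epsilon_j'\to0$. Along a further subsequence and for almost every $x$,
\[
f_j(\cdot-x)-e^{-g_j(x)}e^{\Xi_j(x,\cdot)}\to0\qquad\text{in }L^1_{\rm loc}.
\]
Test this against a nonnegative continuous function of compact support whose integral under the shifted $\nu$ is positive. It follows that $g_j(x)$ has a finite limit $g(x)$. Hence $\nu$ has a density $e^{\ell_N}$ with $\ell_N(t-x)=\Xi(x,t)-g(x)$. This proves (L1) and (L4), and shows that $\ell_N\in\mathcal M$.

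Since $g_j\le\beta\kappa$, Fatou's lemma gives $\E g(X)\ge\limsup_j\E g_j(X)\ge-\cL^*(\beta)$, which is (L3). Finally, $X$ and $A$ have densities, so the last inequality in~\eqref{eq:normalized} passes to the limit. If $\ell_N$ were constant, then $\ell_M$ and $\ell_T$ would equal the same constant, and that inequality would fail. This proves (L2).
\end{proof}

\section{Regression Lemmas}\label{app:regression}
Both lemmas concern a regular model.

\begin{lemma}[Exclusion of frequencies]\label{lem:freq}
If~\eqref{eq:freq} holds for some $\omega\ne0$ and $c_1,c_2\in\mathbb C$, then $|\phi_Y(\omega)|=1$.
\end{lemma}
\begin{proof}
Conjugating~\eqref{eq:freq} and multiplying by $e^{i\omega\cdot X}$ gives a second identity,
\[
\E[e^{i\omega\cdot A}|X]=\bar c_1+\bar c_2e^{i\omega\cdot X}.
\]
For small $s$ and $V\in\{Y,A,X\}$, put $r_V(s)=\phi_V((1+s)\omega)/\phi_V(s\omega)$. Multiply both identities by $e^{is\omega\cdot X}/\phi_X(s\omega)$ and average:
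\[
r_Y=c_1r_X+c_2,\qquad r_A=\bar c_1+\bar c_2r_X.
\]
Independence gives $r_X=r_Yr_A$. So every value of $r_X$ is a root of
\[
c_1\bar c_2z^2+(|c_1|^2+|c_2|^2-1)z+\bar c_1c_2.
\]
By Property~\ref{prop:basic}(i), $r_A$ is not constant. Hence $c_2\ne0$, and the continuous function $r_X$ takes infinitely many values. The polynomial therefore vanishes identically. This gives $c_1=0$ and $|c_2|=1$, and averaging~\eqref{eq:freq} gives $\phi_Y(\omega)=c_2$.
\end{proof}

\begin{lemma}[Exclusion of cubics]\label{lem:cubic}
Suppose that $\E|A|^4<\infty$ and that real polynomials $H,F,G$ of degree at most three satisfy~\eqref{eq:poly} for some $g$. Then $\deg H\le2$.
\end{lemma}
\begin{proof}
A subscript $r$ denotes the homogeneous part of degree $r$.

\emph{Step 1: Reduction to finite variance.}
The affine parts of $H$ and $F$ can be absorbed into $G$ and $g$, so assume that they vanish. Setting $t=n+X$ in~\eqref{eq:poly} and subtracting the case $n=0$ gives the equivalent identity
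\begin{equation}\label{eq:nform}
\E[H(n+A)-H(A)|X]=F(n)+G(n+X)-G(X).
\end{equation}
Differentiate in $n$ at $0$. This shows that the first derivatives of $G$, evaluated at $X$, are in $L^2$, and that its second derivatives are in $L^4$.

Since $\partial_u^2G_3(X)=2\nabla G_3(u)\cdot X$, the projection of $X$ onto the span of the gradients of $G_3$ is in $L^4$. The form $G_3$ depends only on this projection, so $\partial_uG_3(X)\in L^2$. Hence $\nabla G_2(u)\cdot X=\partial_uG_2(X)\in L^2$. All gradients of $G_2$ and $G_3$ thus lie in the subspace $S=\{v:v\cdot X\in L^2\}$.

Let $u\perp S$. Then $\partial_uG$ is constant, so $\E[\partial_uH(n+A)|X]$ does not depend on $X$. If $\partial_uH$ were not constant, then after at most one more differentiation we would have a nonzero linear form in $A$ with constant conditional mean. This contradicts Property~\ref{prop:basic}(ii). So $\partial_uH=0$, and~\eqref{eq:nform} then gives $\partial_uF=\partial_uG=0$.

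All three polynomials therefore depend only on the orthogonal projection $\Pi$ onto $S$, and~\eqref{eq:nform} remains true when we condition on $\Pi X$. If $S=\{0\}$, we are done. Otherwise we pass to $(\Pi Y,\Pi A)$, which have finite variances and nonsingular covariances on $S$.

\emph{Step 2: Two identities.}
After an affine change of variables, $Y$ and $A$ are centered, with covariances $\Lambda$ and $I-\Lambda$, where $0\prec\Lambda\prec I$. Compare homogeneous parts in $t$ in~\eqref{eq:poly}. All derivatives below are evaluated at $t$. Degree three gives $H_3=F_3+G_3$. Degree two gives $H_2=F_2+G_2$ after averaging, and then
\begin{equation}\label{eq:deg2}
\E[\nabla F_3\cdot A-\nabla G_3\cdot Y\,|\,X]=0.
\end{equation}
Degree one shows that
\begin{equation}\label{eq:deg1}
\E\bigl[\nabla F_2\cdot A-\nabla G_2\cdot Y+\tfrac12Y^\top\nabla^2H_3\,Y-\tfrac12X^\top\nabla^2F_3\,X\,\big|\,X\bigr]
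\end{equation}
does not depend on $X$.

For small $\theta$ and $V\in\{Y,A\}$, let $m_V(\theta)=-i\nabla\log\phi_V(\theta)$ and $C_V(\theta)=-\nabla^2\log\phi_V(\theta)$. These are the mean and covariance of $V$ under the complex weight $e^{i\theta\cdot X}/\phi_X(\theta)$, under which $Y$ and $A$ still factorize. Averaging~\eqref{eq:deg2} with this weight gives
\begin{equation}\label{eq:I}
\nabla F_3\cdot m_A-\nabla G_3\cdot m_Y=0.
\end{equation}
Its gradient in $t$ is $\nabla^2F_3\,m_A=\nabla^2G_3\,m_Y$. Adding $\nabla^2F_3\,m_Y$ to both sides, or taking the divergence in $\theta$, gives respectively
\[
\nabla^2F_3\,(m_Y+m_A)=\nabla^2H_3\,m_Y,\qquad \mathrm{tr}(\nabla^2F_3\,C_A)=\mathrm{tr}(\nabla^2G_3\,C_Y).
\]
Now average~\eqref{eq:deg1} with the same weight and use these two relations. The covariance terms cancel, and the constant is zero, as one sees at $\theta=0$. We are left with
\begin{equation}\label{eq:II}
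\nabla F_2\cdot m_A-\nabla G_2\cdot m_Y=\tfrac12\,m_Y^\top\nabla^2H_3\,m_A.
\end{equation}

\emph{Step 3: Contradiction.}
We have $m_Y=i\Lambda\theta+o(|\theta|)$ and $m_A=i(I-\Lambda)\theta+o(|\theta|)$. The first-order terms of~\eqref{eq:I} and~\eqref{eq:II} give $(I-\Lambda)\nabla F_r=\Lambda\nabla G_r$ for $r=2,3$. Equivalently,
\[
\nabla F_r=\Lambda\nabla H_r,\qquad \nabla G_r=(I-\Lambda)\nabla H_r.
\]
Since $\nabla^2F_r$ is symmetric, $\nabla^2H_r$ commutes with $\Lambda$. So $H_r$ is a sum of forms, each depending on the coordinates of one eigenspace of $\Lambda$.

Suppose that $H_3\ne0$. Choose an eigenspace $E$, with eigenvalue $\lambda\in(0,1)$, on which $H_3$ does not vanish identically. Let $v$ maximize $H_3$ on the unit sphere of $E$. Then $\nabla H_3(v)=cv$ with $c>0$, $v^\top\nabla^2H_3(v)\,v=2c$, and $\nabla H_2(v)\in E$. Put
\[
U(\theta)=\lambda\log\phi_A(\theta)-(1-\lambda)\log\phi_Y(\theta).
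\]
At $t=v$, equation~\eqref{eq:I} says that $\partial_vU=0$ near the origin. Hence $\nabla U(sv)=\nabla U(0)=0$ for small $s$.

Finally, evaluate~\eqref{eq:II} at $t=v$ and $\theta=sv$. Its left side is $-i\nabla H_2(v)\cdot\nabla U(sv)=0$. Its right side is $-c\lambda(1-\lambda)s^2+o(s^2)$, which is nonzero for small $s\ne0$. This contradiction shows that $H_3=0$.
\end{proof}

\end{document}
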